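\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title{On the Optimal Linear Convergence Rate of Resolvent Methods\\ under Rockafellar's Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The proximal point algorithm (PPA) converges linearly under Rockafellar's condition that the inverse of the maximal monotone operator is Lipschitz continuous at $0$ with modulus $a$. The sharp rates of the PPA and its relaxed version are known. We ask for the best rate of any deterministic method that evaluates the resolvent with a fixed parameter $c$ in an infinite-dimensional Hilbert space. For methods that may make several evaluations in each round, we prove that the optimal factor per round is $1-\kappa_*c/a+o(c/a)$ as $c/a\to0$, where $\kappa_*\approx0.634$ is the root of an explicit equation. For small $c/a$, every smaller constant is attained by a restarted method with fixed coefficients, and the number of evaluations per round does not depend on $c/a$. With one evaluation per round, the constant lies between $0.6$ and $\kappa_*$. As $c/a\to\infty$, the optimal factor is asymptotic to $a/c$, so the original PPA is asymptotically optimal. In both regimes, linear operators are strictly easier than nonlinear ones.
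\end{abstract}

\section{Introduction}

Let $H$ be a real Hilbert space and let $T:H\to2^H$ be maximal monotone. We consider the inclusion
\begin{equation}\label{problem}
0\in T(z)
\end{equation}
and methods that access $T$ through its resolvent $J_{cT}=(I+cT)^{-1}$, where $c>0$ is fixed. The basic example is the generalized proximal point algorithm (PPA)
\begin{equation}\label{gppa}
z^{k+1}=z^k-\gamma\,(z^k-J_{cT}(z^k)),\qquad \gamma\in(0,2).
\end{equation}
The choice $\gamma=1$ gives the original PPA \cite{Mar,Rock76}. The augmented Lagrangian method (ALM), Douglas--Rachford splitting and the alternating direction method of multipliers (ADMM) are all instances of it \cite{EcBe,Rock76MOR}.

The classical assumption for linear convergence is Rockafellar's condition: \eqref{problem} has a solution $z^*$, and
\begin{equation}\label{rock}
\|z-z^*\|\le a\|w\|\quad\text{whenever } w\in T(z),
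\end{equation}
at least for small $\|w\|$. Throughout, we write $t=c/a$. Rockafellar \cite{Rock76} obtained the factor $(1+t^2)^{-1/2}$ for the PPA. Tao and Yuan \cite{TY} extended the analysis to \eqref{gppa}, and a plane rotation attains their bound when $\gamma\ge1$. Gu and Yang \cite{GY} found the sharp bound for $\gamma<1$. The best of these factors belongs to $\gamma=1$.

These rates are optimal as estimates for the scheme \eqref{gppa}. They leave open how fast \eqref{problem} can be solved under \eqref{rock}. The rotation gives no information on this question, since two resolvent evaluations determine its zero.

Faster methods do exist. Halpern's iteration \cite{Hal} reduces the residual $\|z-J_{cT}(z)\|$ to $\|z^0-z^*\|/(N+1)$ in $N$ steps \cite{Kim,Lieder}. Restarting it gives the factor $1-t/e+o(t)$ for small $t$, compared with $1-t^2/2+o(t^2)$ for the PPA. Restarts under error bounds underlie current first-order solvers for linear programming, and the order $t$ is known to be optimal \cite{AHLL,LuYang}. Exact minimax bounds are known for monotone and for strongly monotone operators \cite{ParkRyu}; see also \cite{JSY}. The worst operators in those results are affine. Under \eqref{rock}, to our knowledge, no matching upper and lower bounds beyond the order of magnitude have been published.

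Our main purpose is to find the optimal rate under \eqref{rock} in the ill-conditioned regime $t\to0$. We count rounds of resolvent evaluations, as in the theory of parallel complexity \cite{Nem}. Let $\rho_B(t)$ be the best factor per round of a deterministic method with $B$ evaluations per round when $\dim H=\infty$. Let $\rho_\infty(t)$ be the best factor when any finite number is allowed. We prove that
\begin{equation}\label{main}
\rho_\infty(t)=1-\kappa_*t+o(t)\qquad(t\to0),
\end{equation}
where $\kappa_*\approx0.634$ is the positive root of
\begin{equation}\label{kappa}
\kappa\big(\kappa+\sqrt{1+\kappa^2}\big)\exp\big(\kappa\arctan\sqrt{1+\kappa^2}\big)=2 .
\end{equation}
Thus, for small $t$ and high accuracy $\eps$, about $1.577\,(a/c)\ln(1/\eps)$ rounds are necessary and sufficient. Each constant below $\kappa_*$ is reached with a finite $B$ independent of $t$. For $B=1$ we prove that the constant lies in $[0.6,\kappa_*]$, but we do not determine it. In the opposite regime $t\to\infty$, we prove that $t\rho_B(t)\to1$ for every $B$. Hence no deterministic method improves the leading term of Rockafellar's estimate for large proximal parameters.

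Two standard approaches do not give \eqref{main}. First, linear examples are too easy: for them, the constant $4/(3\sqrt3)\approx0.770$ can be achieved. Second, performance estimation \cite{DT} and integral quadratic constraints \cite{LRP} impose inequalities only at selected points, whereas a lower bound needs an operator satisfying \eqref{rock} everywhere. Extension theorems can fail for intersections of operator classes \cite{RTBG}.

We therefore construct a nonlinear operator explicitly, from a shift, an obstacle and a saturating integrator. The last of these is a discrete, one-sided stop operator from the theory of hysteresis \cite{KP}. We verify \eqref{rock} with a storage function in the sense of Willems \cite{Wil}. For the upper bound, we find a combination of valid inequalities that is tight on the same extremal curve. We turn it into a method by extending negative subspaces of a quadratic form. This device goes back to Ball and Helton \cite{BH}; see \cite{SE} for related synthesis of optimization methods.

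Section \ref{sec:pre} contains the definitions, the extremal curve and a reduction for lower bounds. The two halves of \eqref{main} are proved in Sections \ref{sec:lower} and \ref{sec:upper}. Section \ref{sec:large} treats large proximal parameters, and Section \ref{sec:linear} treats linear operators. Section \ref{sec:admm} states the consequences for ALM and ADMM, and Section \ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:pre}

In this section, we fix the model of computation and prepare two tools. From now on, $H$ is infinite-dimensional.

\subsection{Some Definitions}

\begin{definition}
The class $\cT_a$ consists of the maximal monotone operators on $H$ that have a zero $z^*$ and satisfy \eqref{rock} for all $w$.
\end{definition}

Lower bounds for $\cT_a$ also apply under the local form of \eqref{rock}. For upper bounds, see Remark \ref{rem:local}. By Minty's theorem (see \cite{EcBe}), a map $J:H\to H$ equals $J_{cT}$ for some $T\in\cT_a$ exactly when it is firmly nonexpansive, has a fixed point $z^*$, and satisfies
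\begin{equation}\label{eb}
t\,\|J(z)-z^*\|\le\|z-J(z)\|\qquad\forall z\in H .
\end{equation}

\begin{definition}
A method of width $B$ starts from $z^0$. In round $k=1,2,\dots$, it selects at most $B$ points, receives the values of $J_{cT}$ at these points, and outputs a point $z^k$. All selections and outputs are arbitrary deterministic functions of $a$, $c$, $z^0$ and the values received so far. Width $B=\infty$ means that any finite number of points may be selected.

The number $\rho_B(t)$ is the infimum of all $\rho>0$ for which some method of width $B$ and some constant $C$ satisfy
\[
\|z^N-z^*\|\le C\rho^N\|z^0-z^*\|\qquad\text{for all } T\in\cT_a,\ z^0\in H,\ N\ge0 .
\]
\end{definition}

By \eqref{eb}, this number depends on $a$ and $c$ only through $t$. Clearly $\rho_\infty\le\rho_B\le\rho_1$.

\subsection{An Extremal Curve}

The left-hand side of \eqref{kappa} increases from $0$ to $\infty$, so the root is unique. We write $\kappa=\kappa_*$ and set
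\[
p=\sqrt{1+\kappa^2},\quad L=\arctan p,\quad K=\frac{1+p^2}{2},\quad
\chi=\frac{\kappa^2}{2K},\quad Q_0=\frac p2\chi(1+\chi).
\]
Evaluating \eqref{kappa} at $0.633$ and $0.635$ gives
\begin{equation}\label{num}
0.633<\kappa<0.635,\quad 1.183<p<1.185,\quad 0.869<L<0.870,\quad 0.1669<\chi<0.1678 .
\end{equation}
Define the quadratic forms
\[
Q(u,y)=\frac p2u^2+\frac pKy^2,\qquad V_\pm(u,y)=2uy\pm Q(u,y).
\]
Then $Q(\chi,\kappa/2)=Q_0$, and expansion gives
\begin{equation}\label{square}
w^2-u^2+2(y-w)\,\partial_uV_\pm(u,y)+Ku\,\partial_yV_\pm(u,y)=(w-2y\mp pu)^2 .
\end{equation}

Let $E(\tau)=e^{\kappa\tau}$. Define the curve $\zeta=x_*+iw_*$ by
\begin{equation}\label{curve}
\zeta(\tau)=
\begin{cases}
\displaystyle E(\tau)\Big(1+2i\int_0^\tau e^{(2i-\kappa)\sigma}d\sigma\Big)=\frac{\kappa E(\tau)-2ie^{2i\tau}}{\kappa-2i},&0\le\tau\le L,\\[2mm]
\zeta(L)\,e^{(i-p)(\tau-L)},&\tau\ge L .
\end{cases}
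\end{equation}
Put $\xi_*=E-x_*$, $y_*=w_*+\dot x_*/2$ and $D=\frac{d}{d\tau}-\kappa$. On $[0,L]$ we have
\begin{equation}\label{gdef}
\frac{\xi_*}{E}=g(\tau):=2\int_0^\tau e^{-\kappa\sigma}\sin2\sigma\,d\sigma,\qquad
\frac{w_*}{E}=2\int_0^\tau e^{-\kappa\sigma}\cos2\sigma\,d\sigma .
\end{equation}

\begin{lemma}\label{lem:curve}
The curve has the following properties.
\begin{itemize}
\item[i)] On $[0,L]$, we have $\dot\xi_*=2w_*$, $\dot w_*=2x_*$ and $y_*=\kappa E/2$. Moreover, $x_*(L)=\chi E(L)$ and $w_*(L)=(\kappa+p\chi)E(L)$.
\item[ii)] The derivative $\dot x_*$ is continuous. On $(L,\infty)$, we have $w_*=2y_*+px_*$, $\dot y_*=Kx_*$ and $\ddot\zeta=(\kappa^2-2ip)\zeta$.
\item[iii)] The function $\Psi=(x_*^2+w_*^2-\kappa\xi_*w_*)/(2\kappa)$ satisfies $\dot\Psi=x_*^2-w_*^2$ on $[0,L]$, and
\[
\Psi(0)=\frac1{2\kappa},\qquad \Psi(L)=(\kappa\chi+Q_0)E(L)^2=V_+(x_*(L),y_*(L)).
\]
\item[iv)] $\int_0^\infty(w_*^2-x_*^2)=1/(2\kappa)$ and $\int_0^\infty Dx_*\,Dw_*=0$.
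\end{itemize}
\end{lemma}

\begin{proof}
i) On $[0,L]$ we have $\dot\zeta=2i\zeta+\kappa E$, which gives the three identities. Next, $e^{2iL}=(1+ip)/(1-ip)$, and \eqref{kappa} says that $2e^{-\kappa L}=\kappa(\kappa+p)$. Hence
\[
\frac{\zeta(L)}{E(L)}=\frac{\kappa\,[1+p^2+p\kappa-i(2p+\kappa)]}{(\kappa-2i)(1-ip)}
=\frac{\kappa(\kappa+p+i)}{1-ip}=\chi+i(\kappa+p\chi).
\]

ii) On $(L,\infty)$ we have $\dot x_*=-px_*-w_*$ and $\dot w_*=x_*-pw_*$, and the identities follow. By i), the one-sided derivatives $\kappa E-2w_*$ and $-px_*-w_*$ agree at $L$.

iii) The formula for $\dot\Psi$ follows from i). Since $2K\chi=\kappa^2$,
\[
2\kappa\Psi(L)/E(L)^2=\chi^2+(\kappa+p\chi)(p+\kappa)\chi=2\kappa^2\chi+\kappa p\chi(1+\chi).
\]

iv) By ii) and \eqref{square}, $\int_L^\infty(w_*^2-x_*^2)=V_+(x_*(L),y_*(L))$. Together with iii), this gives the first integral. For the second, write
\[
Dx_*Dw_*=Dx_*Dy_*-\tfrac14\tfrac d{d\tau}(Dx_*)^2 .
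\]
The function $Dx_*$ is continuous and vanishes at $0$ and at $\infty$. On $(0,L)$ we have $Dy_*=0$. On $(L,\infty)$ we have $Dx_*Dy_*=\frac1{2K}\frac d{d\tau}(Dy_*)^2$, with $Dy_*(L+)=(K\chi-\kappa^2/2)E(L)=0$.
\end{proof}

\subsection{A Known Reduction}

The next lemma is the resisting oracle of Nemirovski and Yudin \cite{NY}, in a form close to that used in \cite{ParkRyu}. We include the short proof.

\begin{lemma}\label{lem:chain}
Let $G$ be a separable Hilbert space with an orthonormal sequence $e_0,e_1,\dots$. Let $0<\rho<1$, and let $\bar z$ be a nonzero multiple of $\sum_j\rho^je_j$. Suppose that $J:G\to G$ is firmly nonexpansive, fixes $0$, and satisfies \eqref{eb} with $z^*=0$. Suppose also that, for every $n\ge0$,
\begin{equation}\label{chain}
z-\bar z\perp e_j\ \ \forall j\ge n\quad\Longrightarrow\quad J(z)-\bar z\perp e_j\ \ \forall j\ge n+1 .
\end{equation}
Then, for every method of width $\infty$ started at $z^0=0$, there is $T\in\cT_a$ with $z^*\ne0$ and $\|z^N-z^*\|\ge\rho^N\|z^0-z^*\|$ for all $N$. In particular, $\rho_\infty(t)\ge\rho$.
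\end{lemma}

\begin{proof}
For a linear isometry $U:G\to H$, put $J_U(z)=U(J(\bar z+U^*z)-\bar z)$. This map is firmly nonexpansive and fixes $z^*=-U\bar z$. With $y=\bar z+U^*z$, we have $\|J_U(z)-z^*\|=\|J(y)\|$ and $y-J(y)=U^*(z-J_U(z))$. Hence $J_U$ satisfies \eqref{eb}.

We choose $U$ while the method runs. First define it on $\{e_j:j\ge0\}^\perp$, with a range of infinite codimension. Once the points of round $k$ have been selected, choose the unit vector $Ue_{k-1}$ orthogonal to the range defined so far and to all points selected or output so far. By \eqref{chain}, the answers in round $k$ do not depend on $Ue_j$ for $j\ge k$. So the construction is consistent. The output $z^N$ is orthogonal to $Ue_j$ for all $j\ge N$, which gives the estimate.
\end{proof}

\section{The Lower Bound}\label{sec:lower}

In this section, we show that no method has a constant larger than $\kappa_*$.

\subsection{Construction of the Operator}

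Let $s>0$ be small. Put $E_m=(1+\kappa s)^m$ for $m\in\mathbb Z$, and $K_s=K/(1+\kappa s)$. For a finitely supported sequence $z=(z_m)_{m\in\mathbb Z}$, define sequences $u,y,n$ to be zero below the support of $z$, and then recursively by
\begin{equation}\label{rec}
\left\{
\begin{aligned}
&z_m=u_m+2s(y_m+n_m),\\
&y_m=\min\{y_{m-1}+sK_su_m,\ \kappa E_m/2\},\\
&u_m\le E_m,\qquad n_m\ge0,\qquad n_m(E_m-u_m)=0 .
\end{aligned}\right.
\end{equation}
Each step has a unique solution, because $u_m+2sy_m$ is a continuous increasing bijection of $\R$ as a function of $u_m$. Define
\[
(Rz)_m=u_{m+1},\qquad w=\frac{z-Rz}{2s},\qquad v_m=\frac{u_{m+1}-u_m}{s}=2(y_m+n_m-w_m).
\]

\begin{lemma}\label{lem:R}
The map $R$ extends to a nonexpansive map on $\ell^2(\mathbb Z)$ with $R0=0$, and the following hold.
\begin{itemize}
\item[i)] If $z_m=E_{m+1}$ for all $m\le k$, then $(Rz)_m=E_{m+1}$ for all $m\le k-1$.
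\item[ii)] For finitely supported $z$, we have $\|v\|^2\le C(\|u\|^2+\|w\|^2)$ with an absolute constant $C$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\Delta$ denote the difference between two solutions of \eqref{rec}. Then $\Delta u_m\Delta n_m\ge0$. Projection onto a half-line is firmly nonexpansive, so $(\Delta y_m)^2\le\Delta y_m(\Delta y_{m-1}+sK_s\Delta u_m)$. Therefore
\begin{equation}\label{passive}
2sK_s\Delta u_m\Delta y_m\ge(\Delta y_m)^2-(\Delta y_{m-1})^2 .
\end{equation}
Summing gives $\sum_{m\le k}\Delta z_m\Delta u_m\ge\sum_{m\le k}(\Delta u_m)^2$ for every $k$. Thus $R$ is nonexpansive, and it extends by density.

i) If $z_m=E_{m+1}=E_m+\kappa sE_m$, then \eqref{rec} is solved by $u_m=E_m$ and $n_m=\kappa E_m/2-y_m\ge0$. Apply this to finite truncations of $z$ and pass to the limit.

ii) Since $u\in\ell^2$, we have $n_m=0$ and $y_m=-u_m/(2s)$ for large $m$. So all our sequences lie in $\ell^2$. By \eqref{rec}, $u_{m+1}(y_{m+1}-y_m)\ge0$. Hence $u_{m+1}y_{m+1}-u_my_m\ge sy_mv_m$, and summing gives $\langle y,v\rangle\le0$.

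We also have $\langle u,v\rangle\le0$ by the Cauchy--Schwarz inequality, and $\langle u,y\rangle\ge0$ by \eqref{passive}. As $n=w+v/2-y$, it follows that $\langle n,u\rangle\le\langle w,u\rangle$. Finally, $n_m>0$ implies $u_m=E_m$ and $v_m\le\kappa u_m$. Therefore
\[
\tfrac12\|v\|^2=\langle y+n-w,v\rangle\le\kappa\|u\|\|w\|+\|v\|\|w\| ,
\]
which proves the claim.
\end{proof}

\subsection{Verification of Rockafellar's Condition}

We first use the extremal curve to build one piece of the storage function.

\begin{lemma}\label{lem:psi}
There is a function $\psi$ on $(-\infty,1]$, with a uniformly continuous derivative, such that $\psi(X)=V_+(X,\kappa/2)$ for $X\le\chi$ and $\psi'(1)=0$. For $\chi\le X\le1$, it satisfies
\begin{equation}\label{hj}
2\kappa\psi+\kappa(1-X)\psi'-X^2=(\psi')^2,\qquad \psi(X)\ge\kappa X+Q_0 .
\end{equation}
\end{lemma}

\begin{proof}
As $\tau$ runs from $0$ to $L$, the quantity $X=x_*/E=1-g(\tau)$ decreases strictly from $1$ to $\chi$. Define $\psi(X)=\Psi/E^2$. Lemma \ref{lem:curve} gives
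\[
\dot\Psi-2\kappa\Psi=w_*(\kappa\xi_*-2w_*)=w_*E\dot X .
\]
Hence $\psi'(X)=w_*/E$, and the equation in \eqref{hj} is the definition of $\Psi$. At $X=\chi$ we get $\psi=\kappa\chi+Q_0$ and $\psi'=\kappa+p\chi$. These agree with the value and derivative of $V_+(\cdot,\kappa/2)$.

By \eqref{gdef}, $w_*/E$ increases from $0$ on $[0,\pi/4]$, and then decreases to $\kappa+p\chi>\kappa$. So $\psi(X)-\kappa X$ first increases and then decreases on $[\chi,1]$. Its end values are $Q_0$ and $1/(2\kappa)-\kappa$. By \eqref{num}, $Q_0<0.12$ and $1/(2\kappa)-\kappa>0.15$, which proves the inequality.
\end{proof}

\begin{lemma}\label{lem:gain}
As $s\to0$, we have $\|u\|\le(1+o(1))\|w\|$, uniformly over finitely supported $z$.
\end{lemma}

\begin{proof}
Call an index $m$ \emph{saturated} if $y_m=\kappa E_m/2$. The second line of \eqref{rec} can be written as
\begin{equation}\label{gap}
\tfrac\kappa2E_m-y_m=\max\big\{\tfrac\kappa2E_{m-1}-y_{m-1}-sK_s(u_m-\chi E_m),\,0\big\}.
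\end{equation}
Thus $\chi E_m\le u_m\le E_m$ at saturated indices. Define
\[
\widetilde V(u,y,E)=\min\{V_+(u,y),\,V_-(u,y)+2Q_0E^2\}=V_+(u,y)-2\big(Q(u,y)-Q_0E^2\big)_+
\]
and
\[
W_m=\begin{cases}E_m^2\,\psi(u_m/E_m),&m\text{ saturated},\\
\widetilde V(u_m,y_m,E_m),&\text{otherwise}.\end{cases}
\]
Put $\Sigma_m=u_m^2+v_m^2+w_m^2$. We claim that, uniformly in $m$ and $z$,
\begin{equation}\label{diss}
W_{m+1}-W_m+s(w_m^2-u_m^2)\ge-o(s)\,\Sigma_m .
\end{equation}
In the proof of this claim, we omit the index $m$ and mark the index $m+1$ by a superscript $+$.

\emph{Case 1: $m$ is not saturated.} Put $\hat y=y+sK_su^+$. Choose the sign $\pm$ that attains the minimum in $\widetilde V(u^+,\hat y,E^+)$. Since $E^+\ge E$,
\[
\widetilde V(u^+,\hat y,E^+)-W\ge V_\pm(u^+,\hat y)-V_\pm(u,y).
\]
Expand the right-hand side and substitute $y=r-n$, where $r=w+v/2$. Using \eqref{square} with $r$ in place of $y$, and writing $p_s=p/(1+\kappa s)$, we obtain
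\[
V_\pm(u^+,\hat y)-V_\pm(u,y)+s(w^2-u^2)=s(w-2r\mp pu)^2-2sn(v\pm p_su^+)+O(s^2)\Sigma .
\]
The term containing $n$ is nonnegative for small $s$. Indeed, suppose that $n>0$, so that $u=E$ and $v\le\kappa E$. For the lower sign,
\[
v-p_su^+=(1-sp_s)v-p_sE\le(\kappa-p_s)E<0 .
\]
For the upper sign, $Q(u^+,\hat y)\le Q_0(E^+)^2$. This gives $|u^+|\le\sqrt{\chi(1+\chi)}\,E^+\le E/2$. Hence $v\le-E/(2s)$ and $v+p_su^+<0$.

It remains to show that $W^+\ge\widetilde V(u^+,\hat y,E^+)$. Equality holds if $m+1$ is not saturated. Otherwise, put $X=u^+/E^+\in[\chi,1]$. By \eqref{hj},
\[
\widetilde V(u^+,y^+,E^+)\le(E^+)^2\big[\kappa X+Q_0-\tfrac p2(X^2-\chi^2)\big]\le W^+-p\chi(X-\chi)(E^+)^2 .
\]
By \eqref{gap}, $0\le\hat y-y^+\le sK_s(X-\chi)E^+$. So replacing $y^+$ by $\hat y$ changes $\widetilde V$ by $O(s)(X-\chi)(E^+)^2$. For small $s$, the last term above absorbs this change.

\emph{Case 2: $m$ is saturated.} Now $X=u/E\in[\chi,1]$, so $E^2=O(\Sigma)$. Also, $X^+=u^+/E^+$ satisfies $X^+-X=s(v-\kappa u)/E^+$. Since $\psi'$ is uniformly continuous, for each $\eps>0$ the first-order Taylor remainder of $\psi$ at an increment $d$ is at most $\eps|d|+C_\eps d^2$. Therefore
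\[
(E^+)^2\psi(X^+)-W=sE\psi'(X)(v-\kappa u)+2\kappa sE^2\psi(X)+o(s)\Sigma .
\]
Here $v=\kappa E+2n-2w$, and $n\psi'(X)=0$ because $\psi'(1)=0$. So \eqref{hj} yields
\[
(E^+)^2\psi(X^+)-W+s(w^2-u^2)=s\,(w-E\psi'(X))^2+o(s)\Sigma .
\]
This proves \eqref{diss} if $m+1$ is saturated.

Otherwise, \eqref{gap} gives $u^+=\chi E^+-d$ and $y^+=\kappa E^+/2-sK_sd$ for some $d>0$. Since $u\ge\chi E$, we have $d=O(s)\sqrt\Sigma$. The terms of $Q(u^+,y^+)$ that are linear in $d$ are negative, so $Q(u^+,y^+)\le Q_0(E^+)^2+O(d^2)$. Hence
\[
W^+\ge V_+(u^+,y^+)-O(d^2)\ge(E^+)^2\psi(X^+)-O(s^2)\Sigma ,
\]
and \eqref{diss} holds again.

Finally, $W_m=0$ for very negative $m$, while $W_m\le V_+(u_m,y_m)\to0$ as $m\to\infty$. Summing \eqref{diss} and using Lemma \ref{lem:R} ii), we get $\|w\|^2-\|u\|^2\ge-o(1)(\|u\|^2+\|w\|^2)$.
\end{proof}

We can now prove the lower bound.

\begin{theorem}[Lower bound]\label{thm:lower}
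Let $\eps>0$ and let $t=c/a$ be sufficiently small. For every method of any width started at $0$, there is $T\in\cT_a$ with $z^*\neq0$ and
\[
\|z^N-z^*\|\ge\big(1+(1+\eps)\kappa_*t\big)^{-N}\|z^0-z^*\|\qquad\forall N\ge0 .
\]
\end{theorem}

\begin{proof}
Take $s=(1+\eps)t$ and $J=(I+R)/2$. Then $z-J(z)=sw$ and $J(z)=Rz+sw$. By Lemma \ref{lem:gain}, for small $t$,
\[
t\|J(z)\|\le t(\|u\|+s\|w\|)\le s\|w\|=\|z-J(z)\| .
\]
By continuity, this holds on all of $\ell^2(\mathbb Z)$. Let $e_j$ be the unit vector with index $m=-j$, and let $\bar z=\sum_{j\ge0}E_{1-j}e_j$. Lemma \ref{lem:R} i) gives \eqref{chain}. So Lemma \ref{lem:chain} applies with $\rho=(1+\kappa s)^{-1}$.
\end{proof}

\section{The Upper Bound}\label{sec:upper}

In this section, we first show that negativity of a certain quadratic form yields a method. We then construct such a form with exponent $\kappa_*$.

\subsection{From a Quadratic Form to a Method}

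Let $\nu,\delta,h>0$, and let $\mu_l,\sigma_l>0$ for $l=1,\dots,m$. The case $m=0$ is allowed. For real functions $x,w\in H^1(0,\infty)$, put $\xi(\tau)=x(0)e^{\nu\tau}-x(\tau)$ and
\begin{align}
\cL(x,w)={}&-\frac{(1+\delta)x(0)^2}{2\nu}-hw(0)^2
+\int_0^\infty\big[w^2-(1+\delta)x^2+h(\dot x-\nu x)(\dot w-\nu w)\big]\nonumber\\
&+\sum_{l=1}^m\mu_l\Big[\frac{\xi(\sigma_l)^2}{4}-\int_0^{\sigma_l}\xi w\Big].\label{form}
\end{align}
The terms with $h$ will come from monotonicity between consecutive iterates, as in the analysis of Halpern's iteration \cite{Kim,Lieder}. Each term with $\mu_l$ will cost one extra evaluation per round. The remaining terms come from \eqref{rock}.

\begin{definition}
The form \eqref{form} is a \emph{certificate} if there are $\alpha>0$ and functions $\phi>0$, $f$, $b$, with $\phi-1,f,b\in H^1(0,\infty)$ and $b(0)\ne0$, such that
\begin{equation}\label{cert}
\cL\big(x,\,-\phi x+x(0)f+\beta b\big)\le-\alpha\big(\|x\|_{H^1}^2+\beta^2\big)\qquad\forall x\in H^1(0,\infty),\ \beta\in\R .
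\end{equation}
\end{definition}

The form $\cL$ is bounded on $H^1\times H^1$, so \eqref{cert} survives small changes of $f$ and $b$. We may therefore assume that $f$ and $b$ vanish on $[\Lambda,\infty)$ for some $\Lambda$ that exceeds every $\sigma_l+1$.

For a step $s>0$, put $d_l=\lceil\sigma_l/s\rceil$. For finitely supported sequences $(x_j)_{j\ge0}$ and $(w_j)_{j\ge0}$, put $\xi_j=x_0e^{\nu js}-x_j$ and
\begin{align*}
\cL_s={}&-\frac{(1+\delta)sx_0^2}{e^{2\nu s}-1}-hw_0^2+s\sum_{j\ge0}\big[w_j^2-(1+\delta)x_j^2\big]\\
&+\frac hs\sum_{j\ge1}(x_j-e^{\nu s}x_{j-1})(w_j-e^{\nu s}w_{j-1})
+\sum_{l=1}^m\mu_l\Big[\frac{\xi_{d_l}^2}4-s\sum_{j<d_l}\xi_jw_j\Big].
\end{align*}

\begin{lemma}\label{lem:disc}
Suppose that $\cL$ is a certificate and $s$ is sufficiently small. Then $\cL_s<0$ whenever $((x_j),\beta)\ne0$ and
\begin{equation}\label{test}
w_j=-\phi(js)x_j+x_0f(js)+\beta b(js)\qquad\forall j\ge0 .
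\end{equation}
\end{lemma}

\begin{proof}
Let $\hat x$, $\hat w$, $\hat\phi$ be the piecewise linear interpolants on the grid $js$. The step functions occurring in $\cL_s$ differ in $L^2$ from their counterparts in $\cL(\hat x,\hat w)$ by $O(s)$ times the $H^1$ norms. The point values differ by $O(\sqrt s)$ times these norms. Hence
\[
\cL_s=\cL(\hat x,\hat w)+o(1)\big(\|\hat x\|_{H^1}^2+\|\hat w\|_{H^1}^2\big).
\]
The interpolants of $\phi-1$, $f$ and $b$ converge to these functions in $H^1$. On the cell $[js,(j+1)s]$, the interpolant of $\phi\hat x$ differs from $\hat\phi\hat x$ by $\hat\phi'\hat x'(\tau-js)((j+1)s-\tau)$, and $s|\hat\phi'|=O(\sqrt s)$. Therefore
\[
\|\hat w+\phi\hat x-x_0f-\beta b\|_{H^1}=o(1)\big(\|\hat x\|_{H^1}+|\beta|\big).
\]
The assertion now follows from \eqref{cert}.
\end{proof}

\begin{theorem}\label{thm:synth}
Suppose that $\cL$ is a certificate. Then, for all sufficiently small $t$,
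\[
\rho_{m+1}(t)\le e^{-\nu s},\qquad\text{where } s=\frac{t}{(1+t)\sqrt{1+2\delta}} .
\]
Every factor larger than $e^{-\nu s}$ is attained by restarting a finite method whose points are $z^0$ plus fixed linear combinations of the earlier residuals.
\end{theorem}

\begin{proof}
Translate so that $z^0=0$, and put $F=(I-J_{cT})/s$. Firm nonexpansiveness and \eqref{eb} give
\begin{equation}\label{valid}
\langle q-q',F(q)-F(q')\rangle\ge s\|F(q)-F(q')\|^2,\qquad \|F(q)\|^2\ge(1+2\delta)\|q-z^*\|^2 .
\end{equation}

\emph{Step 1: a valid inequality.} Fix $N\ge1$ and put $N'=N+\lceil\Lambda/s\rceil$. We use two kinds of nodes:
\begin{itemize}
\item main nodes $k=1,\dots,N'-1$, where node $k$ has level $k$;
\item side nodes $(n,l)$ with $1\le n\le N$ and $1\le l\le m$, where node $(n,l)$ has level $n$.
\end{itemize}
Each node $i$ carries a pair $(q_i,r_i)$. Nodes of level $n\le N$ will be evaluated in round $n$. The others occur only in the proof. We also set $(q_k,r_k)=(0,0)$ for $k\le0$, and $(q_{N'},r_{N'})=(z^*,0)$.

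Let $\Gamma(i,j)=\langle q_i-q_j,r_i-r_j\rangle-s\|r_i-r_j\|^2$. Put $\Gamma_{n,l}=\Gamma(n+d_l,(n,l))$ for $n\ge1$, and $\Gamma_{n,l}=\langle q_{n+d_l},r_{n+d_l}\rangle$ for $n\le0$. Define
\begin{align*}
\cQ={}&\sum_{k\le N'}e^{2\nu ks}\Big[s\|r_k\|^2-s(1+\delta)\|q_k-z^*\|^2+\frac hs\Gamma(k,k-1)\Big]\\
&+s\sum_{l=1}^m\mu_l\sum_{n\le N}e^{2\nu(n+d_l)s}\,\Gamma_{n,l}.
\end{align*}
Suppose that $q_1=0$ and that $r_i=F(q_i)$ at every node. Comparison with $(z^*,0)$ in \eqref{valid} gives $\Gamma(1,0)\ge-\|z^*\|^2/s$ and $\langle q_k,r_k\rangle\ge-\|z^*\|^2/(4s)$. The terms with $k\le0$ sum to a finite multiple of $\|z^*\|^2$. Applying \eqref{valid} to all other terms, we obtain
\begin{equation}\label{Qlower}
\cQ\ge\delta s\,e^{2\nu Ns}\|q_N-z^*\|^2-C\|z^*\|^2 ,
\end{equation}
where $C$ does not depend on $N$ or $T$.

\emph{Step 2: negative subspaces.} Regard $\cQ$ as a quadratic form in real variables $z^*,q_i,r_i$. For $1\le n\le N$, let $\cF_n$ be the subspace where $q_i=0$ at all levels $\le n$ and $r_i=0$ at all levels $<n$. Let $D_n$ be one plus the number of nodes of level $\ge n$. On $\cF_n$, put
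\[
x_j=e^{\nu js}(q_{n+j}-z^*),\qquad w_j=e^{\nu js}r_{n+j}\qquad(0\le j<N'-n),
\]
and extend both sequences by zero. Then $x_0=-z^*$ and $\xi_j=-e^{\nu js}q_{n+j}$ in this range.

Let $\cM_n\subset\cF_n$ be the subspace where \eqref{test} holds for some $\beta$, and where $q_{(n',l)}=q_{n'+d_l}$ for all side nodes with $n'>n$. Its free parameters are the $x_j$, the number $\beta$, and the side variables $r_{(n',l)}$ with $n'\ge n$. So $\dim\cM_n=D_n$.

Write $k=n'+d_l$ and $\Delta=r_k-r_{(n',l)}$. On $\cM_n$ we have
\[
\Gamma_{n',l}\le q_kr_k\ \ (n'<n),\qquad
\Gamma_{n',l}=\frac{q_k^2}{4s}-s\Big(\Delta-\frac{q_k}{2s}\Big)^2\ \ (n'=n),\qquad
\Gamma_{n',l}=-s\Delta^2\ \ (n'>n).
\]
Also $\Gamma(n,n-1)=-sr_n^2$. Drop the negative squares from the remaining terms $\Gamma(k,k-1)$. Then $e^{-2\nu ns}\cQ$ is at most $\cL_s$, minus positive multiples of the displayed squares that contain $\Delta$. By Lemma \ref{lem:disc}, $\cQ$ is negative definite on $\cM_n$.

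\emph{Step 3: nesting.} We construct subspaces $\cN_N\subset\dots\subset\cN_1$ with three properties: $\cN_n\subset\cF_n$; the form $\cQ$ is negative definite on $\cN_n$; and $z^*$ together with the $r_i$ of level $\ge n$ form a coordinate system on $\cN_n$.

Take $\cN_N=\cM_N$. It has the third property because $b(0)\ne0$ and $\phi>0$. Now let $\cN_{n+1}\subset\cF_{n+1}\subset\cF_n$ be given. By Step 2, the negative index of $\cQ$ on $\cF_n$ is at least $D_n=D_{n+1}+m+1$. By Sylvester's law of inertia, we can add $m+1$ vectors of $\cF_n$ to $\cN_{n+1}$ and obtain a negative definite subspace of dimension $D_n$. After a small perturbation of these vectors within $\cF_n$, their $r$-coordinates of level $n$ form an invertible matrix. This defines $\cN_n$.

\emph{Step 4: the method.} Let $n\le N$. If an element of $\cN_1$ has $r_j=0$ at all levels $<n$, then it lies in $\cN_n$, and so its $q_i$ of level $n$ vanish. Hence, on $\cN_1$,
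\begin{equation}\label{method}
q_i=\sum_{\operatorname{level}(j)<\operatorname{level}(i)}\alpha_{ij}r_j\qquad(\operatorname{level}(i)\le N)
\end{equation}
for some real numbers $\alpha_{ij}$. For a main node $k>N$, \eqref{test} shows that, on $\cN_N$, the quantity $r_k+\phi((k-N)s)q_k$ is a combination of $z^*$ and $r_N$. Hence, on $\cN_1$,
\begin{equation}\label{virtual}
r_k+\phi((k-N)s)\,q_k=\alpha_kz^*+\sum_{\operatorname{level}(j)\le N}\alpha_{kj}r_j .
\end{equation}
Equations \eqref{method} and \eqref{virtual} determine every $q_i$, so they define $\cN_1$. Taking coordinates in an orthonormal basis, we see that $\cQ\le0$ for all their $H$-valued solutions.

The method is \eqref{method} with $r_j=F(q_j)$. It uses $N$ rounds of $m+1$ evaluations, and $q_1=0$. Since $F$ is maximal monotone, each equation \eqref{virtual} has a solution with $r_k=F(q_k)$. Thus \eqref{Qlower} gives
\[
\|q_N-z^*\|\le C'e^{-\nu Ns}\|z^0-z^*\| ,
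\]
with $C'$ independent of $N$. Restarting from $q_N$ gives the factor $(C')^{1/N}e^{-\nu s}$ per round, and $N$ is arbitrary.
\end{proof}

\begin{remark}\label{rem:local}
All points $q_i$ in one cycle, including those defined by \eqref{virtual}, lie within a fixed multiple of $\|z^0-z^*\|$ from $z^*$. So if \eqref{rock} holds only for small $\|w\|$, the same rate holds for all starting points sufficiently close to $z^*$.
\end{remark}

\subsection{The Optimal Rate}

We now take $\nu=\kappa$ and $h=1/p$. The weights $\mu_l$ will approximate the decrements of the function
\begin{equation}\label{M}
M=\frac{2w_*-h(\ddot x_*-\kappa^2x_*)}{\xi_*}=\kappa+\frac{\dot g}{g}+\frac{4h}{g}-h(4+\kappa^2)\qquad\text{on }(0,L),
\end{equation}
which we extend by zero to $[L,\infty)$. The second expression follows from $\dot\xi_*=2w_*$ and $\ddot\xi_*=4E-4\xi_*$.

\begin{lemma}\label{lem:M}
On $(0,L)$, the function $M$ is decreasing, $M=2h/\tau^2+O(1/\tau)$, and $0.95\le\tau^2M\le5$.
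\end{lemma}

\begin{proof}
The function $\dot g$ is positive and log-concave on $(0,L]$. Hence $g$ is increasing and log-concave, and $M$ is decreasing. The expansion follows from $g=2\tau^2+O(\tau^3)$.

By \eqref{num}, we have
\[
\kappa+\frac{\dot g}{g}\ge\frac{2w_*(L)}{\xi_*(L)}=\frac{2(\kappa+p\chi)}{1-\chi}\ge1.99,\qquad h(4+\kappa^2)\le3.73 .
\]
Since $g\le\min\{1-\chi,2\tau^2\}$, we also have $4h/g\ge\max\{4.04,\,1.68/\tau^2\}$. Therefore
\[
\tau^2M\ge\max\{2.3\tau^2,\ 1.68-1.74\tau^2\}\ge0.95 .
\]
Finally, $\dot g/\tau$ is decreasing. This implies that $\dot g/g\le2/\tau$ and that $g/\tau^2$ is decreasing. So $\tau^2M\le2L+4hL^2/(1-\chi)<5$.
\end{proof}

Let $\phi(\tau)=\max\{1,L/\tau\}$. For $\theta\in\R$ and $\xi=\theta E-x$, put
\[
\cL_*(\theta,x,w)=-\frac{\theta^2}{2\kappa}+\int_0^\infty\Big[w^2-x^2+h\,Dx\,Dw+M\xi\big(\tfrac12\dot\xi-w\big)\Big].
\]

\begin{lemma}\label{lem:saddle}
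There is $\alpha_0>0$ with the following property. Let $x\in H^1(0,\infty)$ equal $\theta E$ near $0$, and put $\eta=\theta x_*-x$. Then
\[
\cL_*(\theta,x,\theta w_*+\phi\eta)\le-\alpha_0\|\eta\|_{H^1}^2 .
\]
\end{lemma}

\begin{proof}
Put $v=\phi\eta$. Near $0$ we have $\eta=-\theta\xi_*=O(\tau^2)$. So $\eta,v\in H_0^1(0,\infty)$, and all integrals below converge. We expand $\cL_*$ at $x=\theta x_*-\eta$, $\xi=\theta\xi_*+\eta$, $w=\theta w_*+v$. The term of order zero in $(\eta,v)$ vanishes by Lemma \ref{lem:curve} i) and iv).

Since $\dot x_*$ is continuous, the term linear in $v$ is
\[
\theta\int_0^\infty\big[2w_*-h(\ddot x_*-\kappa^2x_*)-M\xi_*\big]v .
\]
The bracket vanishes on $(0,L)$ by \eqref{M}, and on $(L,\infty)$ by Lemma \ref{lem:curve} ii).

The term linear in $\eta$ is
\[
\theta\int_0^\infty\big[(2x_*-h\kappa^2w_*)\eta+P\dot\eta\big],\qquad P=\tfrac12M\xi_*-h\dot w_* .
\]
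On $(0,L)$ we have $P=w_*-h\kappa^2\xi_*/2$, and on $(L,\infty)$ we have $P=w_*-hx_*$. On both intervals, $\dot P=2x_*-h\kappa^2w_*$. Moreover, $P$ is continuous at $L$, because $\chi=\kappa^2(1-\chi)/2$. So this term also vanishes.

Only the quadratic part remains. Using $\int D\eta\,Dv=\int(\dot\eta\dot v+\kappa^2\eta v)$, we get
\[
-\cL_*=\int_0^\infty\Big[h\phi\dot\eta^2+\big(h\dot\phi-\tfrac12M\big)\eta\dot\eta+\big(1+h\kappa^2\phi+M\phi-\phi^2\big)\eta^2\Big].
\]
On $(L,\infty)$, the integrand is $h\dot\eta^2+h\kappa^2\eta^2$. On $(0,L)$, put $\widehat M=\tau^2M$. Since $L^2\tau-\tau^3\le2L^3/(3\sqrt3)<0.3L$, the integrand is at least
\[
\frac1\tau\Big[hL\,\dot\eta^2-\big(hL+\tfrac12\widehat M\big)\dot\eta\,\frac\eta\tau+L(\widehat M-0.3)\frac{\eta^2}{\tau^2}\Big].
\]
By \eqref{num}, $hL<0.74$ and $4hL^2>2.5$. The inequality $(0.74+\widehat M/2)^2<2.5(\widehat M-0.3)$ holds at $\widehat M=0.95$ and at $\widehat M=5$. By convexity, it holds between them. So, by Lemma \ref{lem:M}, the bracket is uniformly positive definite in $(\dot\eta,\eta/\tau)$.
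\end{proof}

The next lemma removes the singularity of $M$ at $0$.

\begin{lemma}\label{lem:cert}
For every $\delta>0$, there is a certificate with $\nu=\kappa_*$.
\end{lemma}

\begin{proof}
Let $\eps>0$ be small. We work on $(\eps,\infty)$ and translate at the end. Given $x\in H^1(\eps,\infty)$, put $\theta=x(\eps)/E(\eps)$ and extend $x$ by $\theta E$ on $(0,\eps)$. With $\eta$ as in Lemma \ref{lem:saddle}, define
\[
\tilde w=\theta w_*+\phi\eta,\qquad b(\tau)=\eps\,(1/\tau-1/L)_+,\qquad w=\tilde w+\beta b .
\]
On $(\eps,\infty)$, the function $w$ has the form required in \eqref{cert}. Consider
\[
\cL^\eps=-\frac{(1+\delta)x(\eps)^2}{2\kappa}-hw(\eps)^2+\int_\eps^\infty\Big[w^2-(1+\delta)x^2+h\,Dx\,Dw+M\xi\big(\tfrac12\dot\xi-w\big)\Big].
\]
On $(0,\eps)$ we have $\xi=Dx=0$, and $\theta^2/(2\kappa)+\int_0^\eps x^2=x(\eps)^2/(2\kappa)$. Since $Dx=-D\xi$, it follows that
\begin{align*}
\cL^\eps\le{}&\cL_*(\theta,x,\tilde w)-\frac{\delta\theta^2}{2\kappa}-hw(\eps)^2\\
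&+\int_\eps^L(2\beta b\tilde w+\beta^2b^2)-\beta\int_\eps^L(h\,D\xi\,Db+M\xi b).
\end{align*}

Put $A=|\theta|+\|\eta\|_{H^1}$. The constants below do not depend on $\eps$. We have $\|b\|_{L^2(\eps,L)}\le\sqrt\eps$, and $\|\tilde w\|_{L^2}\le CA$ by Hardy's inequality. Also, $w(\eps)=\beta+O(\eps)(|\theta|+|\beta|)$. Because $\xi(\eps)=b(L)=0$, integration by parts gives
\[
\int_\eps^L(h\,D\xi\,Db+M\xi b)=h\xi(L)\dot b(L-)+\int_\eps^L\xi\,\big[-h\ddot b+(h\kappa^2+M)b\big].
\]
By Lemma \ref{lem:M}, the terms of order $\eps/\tau^3$ in the bracket cancel, leaving $O(\eps/\tau^2)$. As $|\xi(\tau)|\le CA\sqrt\tau$ on $(0,L]$, the whole expression is $O(\sqrt\eps)A$. Lemma \ref{lem:saddle} now gives
\[
\cL^\eps\le-\alpha_0\|\eta\|_{H^1}^2-\frac{\delta\theta^2}{2\kappa}-h\beta^2+C\sqrt\eps\,(A^2+\beta^2).
\]
Fix $\eps$ so small that $\cL^\eps\le-\alpha(\|x\|_{H^1}^2+\beta^2)$ for some $\alpha>0$.

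This estimate survives a small uniform change of $M$ on $(\eps,L)$. There, $M$ is bounded, positive and decreasing. So we may replace it by a finite sum $\sum_l\mu_l\mathbf 1_{(\eps,\eps+\sigma_l)}$ with $\mu_l>0$. Finally, $\int_\eps^{\eps+\sigma_l}\frac12\xi\dot\xi=\frac14\xi(\eps+\sigma_l)^2$, so translation by $\eps$ gives the form \eqref{form}.
\end{proof}

Combining the two bounds gives our main result.

\begin{theorem}[Optimal rate]\label{thm:main}
Let $H$ be infinite-dimensional, and let $\kappa_*$ be the positive root of \eqref{kappa}. Then
\[
\lim_{t\to0}\frac{1-\rho_\infty(t)}{t}=\kappa_* .
\]
Moreover, for each $\kappa'\in(0,\kappa_*)$ there are $B<\infty$ and $t_0>0$ such that, for every $t<t_0$, a restarted method of width $B$ with fixed coefficients converges on $\cT_a$ with factor $1-\kappa't$ per round.
\end{theorem}

\begin{proof}
Choose $\delta>0$ with $\kappa_*/\sqrt{1+2\delta}>\kappa'$. Lemma \ref{lem:cert} and Theorem \ref{thm:synth} give the second assertion, with $B=m+1$. Hence the lower limit is at least $\kappa_*$. By Theorem \ref{thm:lower}, the upper limit is at most $\kappa_*$.
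\end{proof}

\subsection{One Evaluation per Round}

A simple certificate without side nodes shows that Theorem \ref{thm:lower} is within $6\%$ of the truth for sequential methods.

\begin{theorem}\label{thm:one}
As $t\to0$, we have $1-\kappa_*t-o(t)\le\rho_1(t)\le1-0.6\,t+o(t)$.
\end{theorem}

\begin{proof}
The first inequality follows from Theorem \ref{thm:lower}. For the second, take $m=0$, $\nu=3/5$, $h=5/4$ and $\lambda=1-\frac45i$, so that $\lambda^2=\nu^2-2i/h$. Let
\[
\phi=1,\qquad f=\Re[(1-i)e^{-\lambda\tau}],\qquad b=\Re[(1+i)e^{-\lambda\tau}].
\]
Write $x_0=x(0)$. If $w=-x+x_0f+\beta b$, then
\[
Z:=x+iw=(x_0+i\beta)e^{-\lambda\tau}+(1-i)\eta
\]
for a real function $\eta\in H_0^1$. When $\delta=0$, the integrand in \eqref{form} is $\Im[\frac h2(\dot Z-\nu Z)^2-iZ^2]$. The mixed terms integrate to zero by the choice of $\lambda$. Hence, for every $\delta>0$,
\begin{align*}
\cL&\le-\frac{(1+\delta)x_0^2}{2\nu}-h\beta^2+\frac h2\Im\big[(\lambda+\nu)(x_0+i\beta)^2\big]-h\int_0^\infty(\dot\eta^2+\nu^2\eta^2)\\
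&=-\frac{5\delta}{6}x_0^2-\frac{(4x_0-3\beta)^2}{12}-h\int_0^\infty(\dot\eta^2+\nu^2\eta^2).
\end{align*}
So $\cL$ is a certificate. Apply Theorem \ref{thm:synth} and let $\delta\to0$.
\end{proof}

\section{Discussion of Large Proximal Parameters}\label{sec:large}

The superlinear convergence of the PPA for growing proximal parameters comes from the fact that its factor behaves like $1/t$. As observed in \cite{TY}, any fixed $\gamma\ne1$ in \eqref{gppa} destroys this behavior. We show that no deterministic method improves it, even by a constant factor.

\begin{theorem}\label{thm:large}
As $t\to\infty$, we have $\rho_B(t)=\big(1+O(t^{-1/2})\big)/t$, uniformly for $1\le B\le\infty$.
\end{theorem}

\begin{proof}
The PPA gives $\rho_1(t)\le(1+t^2)^{-1/2}$ \cite{Rock76}. For the lower bound, define $\eps$ by $\eps(1+4\sqrt\eps)=1/(1+t)$. On $\R^2$, let $\omega(\sigma)=\sqrt\eps\,|\sigma|$ for $|\sigma|\le\eps$, and $\omega(\sigma)=+\infty$ otherwise. Put
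\[
A(\sigma)=2\sigma+\eps^{-1}(\sigma_2,-\sigma_1)+\partial\omega(\sigma),\qquad S=A^{-1}.
\]
The operator $A$ is maximal monotone and $2$-strongly monotone. So $S$ is single-valued on $\R^2$, and $\langle\Delta S,\Delta q\rangle\ge2|\Delta S|^2$. If $\sigma=S(q)\ne0$, then
\begin{equation}\label{polar}
q=\eps^{-1}(\sigma_2,-\sigma_1)+r\,\sigma/|\sigma|,\qquad r\ge2|\sigma|+\sqrt\eps ,
\end{equation}
and the last inequality is an equality when $|\sigma|<\eps$. The two summands are orthogonal. Hence $|S(q)|\le\eps\min\{1,|q|\}$, and $S(q)=0$ for $|q|\le\sqrt\eps$.

For $\rho\in[\eps/2,2\eps]$, define $J$ on $\ell^2(\mathbb N_0)$ by
\[
J(z)=\sum_{j\ge0}\big(\sigma^j_1e_j+\sigma^j_2e_{j+1}\big),\qquad \sigma^j=\rho^jS\big(\rho^{-j}(z_j,z_{j+1})\big).
\]
This map fixes $0$. It is firmly nonexpansive, since $\langle\Delta J,\Delta z\rangle\ge2\sum_j|\Delta\sigma^j|^2\ge\|\Delta J\|^2$.

Let $j$ be the first index with $\sigma^j\ne0$, if there is one. Then $\|z\|>\rho^j\sqrt\eps$. So
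\[
|\sigma^j|\le\eps\|z\|,\qquad \sum_{i>j}|\sigma^i|\le2\eps\rho^{j+1}\le4\eps^{3/2}\|z\| .
\]
Thus $\|J(z)\|\le\|z\|/(1+t)$, which implies \eqref{eb}.

Now let $\sigma=S(1,\rho)$. If $|\sigma|=\eps$, then \eqref{polar} gives $\rho^2=r^2\ge\eps$, which is false for small $\eps$. Hence $r\le2\sqrt\eps$. It follows that $\sigma_2=\eps(1+O(\sqrt\eps))$, while $|\sigma_1|\le\eps$. By the intermediate value theorem, we can choose $\rho=\eps(1+O(\sqrt\eps))$ such that $\sigma_2=\rho(1-\sigma_1)$.

With this choice, $z_j=\rho^j$ for all $j\ge n$ implies $J(z)_j=\rho^{j-1}\sigma_2+\rho^j\sigma_1=\rho^j$ for all $j\ge n+1$. Lemma \ref{lem:chain} gives $\rho_\infty(t)\ge\rho$.
\end{proof}

\section{Further Study on Linear Operators}\label{sec:linear}

Both lower bounds use nonlinear operators. To see that this is necessary, we combine two known results.

The first is from \cite{BBC}. If two closed discs $D_1,D_2$ of the Riemann sphere are spectral sets for a bounded operator $R_0$ on a complex Hilbert space, then
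\[
\|P(R_0)\|\le(2+2/\sqrt3)\sup_{D_1\cap D_2}|P|
\]
for all polynomials $P$.

The second is from \cite{ENV}. Let $\Omega\subset\mathbb C\setminus\{1\}$ be compact, and let $\Phi$ map its complement in the sphere conformally onto the exterior of the unit disc, with $\Phi(\infty)=\infty$. Then there are polynomials $P_N$ of degree at most $N$ with $P_N(1)=1$ and $(\max_\Omega|P_N|)^{1/N}\to1/|\Phi(1)|$.

\begin{theorem}\label{thm:linear}
Consider the operators $T\in\cT_a$ with $T^{-1}(w)=z^*+Aw$, where $A$ is bounded and linear. On this subclass, methods of width one attain every factor larger than
\[
\rho_{\rm lin}(t)=\frac{\sin(2\vartheta/3)}{\sin((\pi+2\vartheta)/3)},\qquad\vartheta=\arctan\frac1t .
\]
We have $\rho_{\rm lin}(t)<\rho_\infty(t)$ for all sufficiently small and all sufficiently large $t$.
\end{theorem}

\begin{proof}
The linear part of $2J_{cT}-I$ is the contraction $R_0=(A-cI)(A+cI)^{-1}$, and $\|A\|\le a$. Complexify the space. By von Neumann's inequality, the unit disc and its image under $\sigma\mapsto(\sigma-t)/(\sigma+t)$ are both spectral sets for $R_0$. Their intersection $\Omega$ is the image of the half-disc $\{|\sigma|\le1,\ \Re\sigma\ge0\}$. The points $1$ and $\infty$ correspond to $\sigma=\infty$ and $\sigma=-t$.

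The map $\sigma\mapsto\big(i(\sigma-i)/(\sigma+i)\big)^{2/3}$ sends the exterior of the half-disc onto the upper half-plane. It sends these two points to $e^{i\pi/3}$ and $e^{i(\pi+4\vartheta)/3}$. Their pseudohyperbolic distance is $\rho_{\rm lin}(t)$, and it equals $1/|\Phi(1)|$.

By symmetry, $P_N$ can be taken real. The corresponding affine combination of the iterates of $2J_{cT}-I$ has error $P_N(R_0)(z^0-z^*)$. Restarting proves the first assertion. Finally,
\[
\rho_{\rm lin}(t)=1-\frac{4t}{3\sqrt3}+O(t^2)\quad(t\to0),\qquad t\rho_{\rm lin}(t)\to\frac4{3\sqrt3}\quad(t\to\infty).
\]
Since $\kappa_*<4/(3\sqrt3)<1$, the second assertion follows from Theorems \ref{thm:main} and \ref{thm:large}.
\end{proof}

\section{Application to ALM and ADMM}\label{sec:admm}

One ALM step with penalty $c$ evaluates the resolvent of the dual operator \cite{Rock76MOR}. One Douglas--Rachford step for $0\in\mathcal A(z)+\mathcal B(z)$, and hence one ADMM step, evaluates
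\[
J_{\lambda\mathcal A}(2J_{\lambda\mathcal B}-I)+(I-J_{\lambda\mathcal B})=(I+S_{\lambda,\mathcal A,\mathcal B})^{-1},
\]
where $S_{\lambda,\mathcal A,\mathcal B}$ is maximal monotone \cite{EcBe}. This formula provides the resolvent only for $c=1$, which is a reason for fixing $c$ in our model. Conditions for linear convergence of these two methods are discussed in \cite[Sections 7 and 8]{TY}.

Suppose that the dual operator, or $S_{\lambda,\mathcal A,\mathcal B}$, satisfies Rockafellar's condition with $a/c$ large. By Remark \ref{rem:local}, the methods of Theorems \ref{thm:main} and \ref{thm:one} then become extrapolated ALM or ADMM schemes with the same local rates.

Conversely, $\mathcal B=0$ gives $S_{\lambda,\mathcal A,\mathcal B}=\lambda\mathcal A$. So Theorem \ref{thm:lower} limits every deterministic scheme that uses the Douglas--Rachford step for general monotone operators as a black box. This includes adaptive relaxation, line search, restarts and Anderson acceleration. We do not claim the lower bound for the smaller class in which $\mathcal A$ and $\mathcal B$ are subdifferentials.

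\section{Conclusion}\label{sec:concl}

We studied the best linear rate that Rockafellar's condition allows for deterministic resolvent methods with a fixed proximal parameter in infinite dimension. Counted in rounds of evaluations, the optimal factor is $1-\kappa_*c/a+o(c/a)$ for small $c/a$, and it is asymptotic to $a/c$ for large $c/a$. The original PPA is asymptotically optimal in the second regime. In both regimes, the worst operators must be nonlinear. It remains open to find the exact factor for intermediate values of $c/a$, and to locate the constant for one evaluation per round within $[0.6,\kappa_*]$.

\end{document}
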